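\documentclass{elsarticle}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tD}{\mathcal{D}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tH}{\mathcal{H}}
\newcommand{\tN}{\mathcal{N}}
\newcommand{\tT}{\mathcal{T}}
\newcommand{\tV}{\mathcal{V}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}
\title{Rank Preservation in Nonnegative Tucker Decompositions\\ of Random Tensors}
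\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A minimal Tucker core of a real tensor always has the same rank as the tensor. Alexandrov, DeSantis, Manzini and Skau showed by examples that a minimal nonnegative core may fail to exist, or may fail to preserve the nonnegative rank, and they expected the second failure to be common. We confirm this in two random models of $d$-way tensors, with $d\ge3$ fixed. The multirank, about $r$, tends to infinity, and the side length $N$ is at least a large power of $r$, with $\log N=r^{o(1)}$.

The first model is a sum of $R\approx r^\alpha$ rank-one terms, $1<\alpha<d-1$, whose loading matrices are low rank Gaussian perturbations, of relative size $r^{-\beta}$, of a constant matrix. It has three phases. For $\beta>1/2$ some minimal core preserves the rank. For $(d-\alpha)/(2d)<\beta<1/2$ a minimal core exists, but every rank preserving core has all dimensions at least $(1-o(1))R$. For $0<\beta<(d-\alpha)/(2d)$ every nonnegative core has a dimension of order at least $R/\log r$.

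The second model is a Tucker decomposition with independent exponential entries. Here we determine the loss: every minimal nonnegative core has $d$ times the nonnegative rank of the tensor, up to an arbitrarily small relative error. The same holds for cores with dimensions up to a small multiple of $r^{d-1}$, provided that the factors lie in the minimal subspaces.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Multiway data from chemistry, imaging and simulation are often analyzed through the Canonical Polyadic Decomposition (CPD), whose rank-one terms serve as latent features \cite{KB}. For a large array one usually computes a small Tucker core first, and then decomposes the core. This is the procedure behind CANDELINC \cite{CPK}. Over the real numbers it loses nothing, because a minimal core always exists and has the rank of the original tensor.

When the features must be nonnegative, the corresponding tools are the nonnegative CPD (nnCPD) and the nonnegative Tucker Decomposition (nnTD). Cohen, Comon and Gillis \cite{CCG} gave a criterion for an nnTD to preserve the nonnegative rank, together with evidence that guaranteeing this requires cones with very many extreme rays. Alexandrov, DeSantis, Manzini and Skau \cite{ADMS} constructed a tensor with no minimal nnTD, and a tensor with a minimal nnTD that does not preserve the rank. For tensors with a unique nnCPD they introduced the \emph{canonical multirank}, which is the smallest shape of a rank preserving core. They expected that the rank is lost for a large class of compressible tensors, and left open the problem of turning this into a precise probabilistic statement.

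Genericity arguments do not decide this problem. Every integer between the generic rank and the maximal nonnegative rank is the nonnegative rank of an open set of tensors \cite{QCL,SMS}, so one has to estimate probabilities. Identifiability results for nnTD \cite{SBG} say when a core can be recovered, but do not compare its rank with the rank of the tensor. For matrices, Kwan, Sauermann and Zhao \cite{KSZ} obtained a nearly maximal gap between rank and nonnegative rank by a special construction, and showed that random polytopes of fixed dimension give a much smaller gap.

In this work, we solve the problem for two random models of $d$-way tensors, with $d\ge3$ fixed. In both, a parameter $r$ governing the multirank tends to infinity, and the side length $N$ is at least a large power of $r$, with $\log N=r^{o(1)}$. All conclusions hold with high probability.

In Section~\ref{sec:real}, we prepare the real valued case. Every real $n\times\dots\times n$ tensor has a decomposition whose length is asymptotically the generic rank and whose terms have controlled norms (Theorem~\ref{thm:stable}).

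In Section~\ref{sec:candelinc}, we consider random CANDELINC tensors of rank $R\approx r^\alpha$, $1<\alpha<d-1$. Their loading matrices have rank $r+1$ and entries that fluctuate by $r^{-\beta}$ around one, $\beta>0$. These tensors have a unique nnCPD, which is the setting of \cite{ADMS}. We find two sharp thresholds (Theorem~\ref{thm:phases}). As $\beta$ falls below $1/2$, the canonical multirank jumps in every mode from its least possible value $r+1$ to $(1-o(1))R$, asymptotically its largest possible value. Minimal nnTDs continue to exist until $\beta$ falls below $(d-\alpha)/(2d)$. Each of the two examples mentioned above therefore describes the typical behavior in an open region of parameters.

In Section~\ref{sec:tucker}, we start from an nnTD with independent exponential entries and measure how much the rank changes (Theorem~\ref{thm:factor}). The tensor has nonnegative rank about $r^{d-1}/d$, whereas \emph{every} minimal core has nonnegative rank about $r^{d-1}$. Enlarging the cones inside the minimal subspaces does not help until some cone has order $r^{d-1}$ extreme rays.

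The results are asymptotic and concern exact decompositions. Notation and the standard tools (T1)--(T7) are collected in the Appendix.

\section{Short Decompositions of Real Valued Tensors}
\label{sec:real}

We begin with the facts on generic tensors that we need. They are the multilinear case of a theorem of Taveira Blomenhofer and Casarotti.

\begin{theorem}[{\cite[Theorem 4.8]{TBC}}]\label{thm:generic}
Let $\nu=d(n-1)+1$. The generic rank of complex $d$-way tensors of side $n$ is at most $n^d/\nu+\nu$. If $R+1\le n^d/\nu-\nu$, then a general sum of $R$ rank-one tensors has, up to order, no other expression as a sum of $R$ tensors of rank at most one.
\end{theorem}

A real decomposition can be made nonnegative in Section~\ref{sec:tucker} only if its terms are not too large, and Theorem~\ref{thm:generic} gives no such bound. The rest of this section supplies one. It is not used in Section~\ref{sec:candelinc}.

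\subsection{Repairing a Nearly Invertible Map}

The next lemma shows that a small number of bad directions in a tensor space can be detected by a few thin slabs.

\begin{lemma}\label{lem:repair}
Let $n$ be large, $a=1/(8d)$ and $u=\lceil n^{1-a}\rceil$. Let $M$ be a linear operator on $(\REAL^n)^{\otimes d}$ with at most $n^{d-1/4}$ singular values below $1/2$. Then there are $k\le C\log n$ modes $j_i$ and matrices $U_i\in\{\pm1\}^{u\times n}$ such that, for all $\tZ$,
\[
\|M^\top\tZ\|^2+\sum_{i=1}^k\|\tZ\times_{j_i}U_i\|^2\ge e^{-C\log^2n}\|\tZ\|^2 .
\]
\end{lemma}

\begin{proof}
Let $B$ be a subspace of dimension $m$, with $1\le m\le n^{d-1/4}$. We claim that there are a mode $j$, a sign matrix $U$ and a subspace $B'\subset B$ of dimension at least $cm$ on which $\|\tZ\times_jU\|\ge\|\tZ\|$.

For a mode $j$, let $S_i$ send $\tZ\in B$ to its $i$-th slice in that mode. Then $\sum_iS_i^\top S_i=I_B$. The operator $M_j=\sum_iS_iS_i^\top$ is the partial trace over mode $j$ of the projection $\Pi_B$. For the state $\Pi_B/m$, the entropy of mode $j$ conditioned on all other modes equals $\sum_\lambda(\lambda/m)\log\lambda$, where $\lambda$ runs over the eigenvalues of $M_j$. By (T5), these $d$ conditional entropies add up to at most $\log m$. We can therefore fix $j$ with
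\[
\sum_\lambda\frac{\lambda}{m}\log\lambda\le(1-2a)\log n .
\]
Let $\varphi m$ be the sum of the eigenvalues not exceeding $u$. There are at most $n^{d-1}$ of them, so by convexity they contribute at least $-1-\varphi(d-1)\log n$ to the left side. The others contribute at least $(1-\varphi)(1-a)\log n$. Hence $\varphi\ge a/(2d)$.

Let $\Pi$ project onto the eigenspaces with $\lambda\le u$, and put $A_{si}=e_s\otimes\Pi S_i$ for $s\le u$ and $i\le n$. Both $\sum A_{si}^\top A_{si}$ and $\sum A_{si}A_{si}^\top$ have trace $u\varphi m$ and operator norm at most $u$. Let $T=\sum U_{si}A_{si}$ with independent random signs $U_{si}$. Then
\[
\EE\tr(T^\top T)=u\varphi m,\qquad \EE\tr\big((T^\top T)^2\big)\le3u^2\varphi m .
\]
Indeed, two of the three pairings in the fourth moment give the traces of the squares of the two sums above. The crossing pairing is at most the second of these, because $\tr(X^2)\le\|X\|^2$.

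By the Paley--Zygmund inequality, a uniformly chosen eigenvalue of $T^\top T$ is at least $u\varphi/2\ge1$ with probability at least $\varphi/12$. So for some $U$ there are at least $\varphi m/12$ such eigenvalues. Since $\|\tZ\times_jU\|\ge\|T\tZ\|$ on $B$, the claim follows.

Now suppose that a positive semidefinite form has exactly $m$ eigenvalues below $\tau\le1/4$. Let $B$ be the span of their eigenvectors, and add $\|\tZ\times_jU\|^2$ to the form. Take a unit tensor $\tZ=\tZ_1+\tZ_2\in B^\perp\oplus B'$. If $\|\tZ_1\|\ge1/(4n)$, the old form is at least $\tau/(16n^2)$. Otherwise $\|\tZ\times_jU\|\ge\|\tZ_2\|-n\|\tZ_1\|\ge1/2$. Thus the new form has at most $(1-c)m$ eigenvalues below $\tau/(16n^2)$. Starting from $\|M^\top\tZ\|^2$ and $\tau=1/4$, no small eigenvalue remains after $C\log n$ steps.
\end{proof}

\subsection{Decompositions with Small Terms}

The asymptotics of the maximal rank of three-way tensors are the subject of \cite{BM}, and we do not claim the number of terms below as new. Our concern is the bound on their norms. As in \cite{BT}, we perturb a tensor at which the decomposition map is open, and subtract that tensor afterwards.

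\begin{theorem}\label{thm:stable}
Fix $d\ge3$ and $\eps>0$. For large $n$, every $\tE\in(\REAL^n)^{\otimes d}$ is a sum of at most $(1/d+\eps)n^{d-1}$ rank-one tensors $\tE_l$ with
\[
\sum_l\|\tE_l\|^2\le Cn^{d+1/3}\|\tE\|_\infty^2 .
\]
\end{theorem}

\begin{proof}
Fix a large constant $b_0$. Padding with zeros increases $n$ by a factor of at most $1+1/b_0$ and lets us assume that $n=bg$, where $b_0\le b\le2b_0$ and $g$ is a power of two. By Theorem~\ref{thm:generic} and Terracini's lemma, there are $R_0\le(1/d+\eps/3)b^{d-1}$ and real vectors $p_{l,j}\in[-1,1]^b$, $l\le R_0$, such that
\begin{equation}\label{eq:base}
(z_{l,j})\longmapsto\sum_{l,j}p_{l,1}\otimes\dots\otimes z_{l,j}\otimes\dots\otimes p_{l,d}
\end{equation}
maps onto $(\REAL^b)^{\otimes d}$.

Let $\Gamma$ be the group $\mathbb{F}_2^{\log_2g}$, and identify $\REAL^n$ with $\REAL^b\otimes\REAL^\Gamma$. Let $\omega=(l,q)$ range over $l\le R_0$ and $q\in\Gamma^d$ with $\sum_jq_j=0$. Put $w_{\omega,j}=p_{l,j}\otimes e_{q_j}$ and
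\[
\Phi(\delta)=\sum_\omega\bigotimes_j(w_{\omega,j}+\delta_{\omega,j})=\Phi(0)+J\delta+\sum_\omega\tN_\omega(\delta),
\]
where $\tN_\omega$ collects the terms of degree at least two. For each $x\in\Gamma^d$ and each $j$, exactly one admissible $q$ agrees with $x$ outside mode $j$. Hence $J$ is a direct sum of $g^d$ copies of \eqref{eq:base}. It has a right inverse $K$ whose $\ell_2$ and $\ell_\infty$ operator norms are at most $C$. Summing over the characters $\chi$ of $\Gamma$, we also have
\[
\Phi(0)=g^{-1}\sum_{l,\chi}\bigotimes_j(p_{l,j}\otimes\chi).
\]
These are $O(n)$ real terms whose squared norms add up to $O(n^{d-1})$.

We first solve $\Phi(\delta)-\Phi(0)=\tE$ approximately, allowing a few additional terms. Put $\rho=n^{-2/3}$ and $\rho_t=2^{-t-1}\rho$. Scale $\tE$ to have $\|\tE\|_\infty=c\rho$, so that $\|K\tE\|_\infty\le\rho_0$. Start with $\delta^0=0$ and $\tE^0=\tE$. Given $\tE^t$ with $\|K\tE^t\|_\infty\le\rho_t$, set
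\[
\delta^{t+1}=\delta^t+K\tE^t,\qquad \tD_\omega=\tN_\omega(\delta^{t+1})-\tN_\omega(\delta^t).
\]
Then $\|\delta^{t+1}\|_\infty\le\rho$, and $\tD_\omega$ is a sum of at most $d2^d$ rank-one pieces. Each piece has the factors $w_{\omega,j}$ outside a set of $s\ge2$ modes. Inside this set, one factor has entries bounded by $\rho_t$ and the others have entries bounded by $\rho$. Such a piece has norm at most $Cn^{-1/3}$, and it is nonzero at a given entry for at most $R_0g^{s-1}$ values of $\omega$. Therefore, at every entry $x$,
\[
\sum_\omega\tD_\omega(x)^2\le Cn^{-1/3}\rho_t^2 .
\]

Take independent Bernoulli variables $\xi_\omega$ of mean $p=n^{-1/8}$, and put $\tE^{t+1}=\sum_\omega(\xi_\omega/p-1)\tD_\omega$. Then
\[
\tE^t=\Phi(\delta^{t+1})-\Phi(\delta^t)-p^{-1}\sum_\omega\xi_\omega\tD_\omega+\tE^{t+1}.
\]
By the inequalities of Hoeffding and Markov, some outcome satisfies $\|\tE^{t+1}\|_\infty\le Cn^{-1/24}\rho_t\log n$ and $\sum\xi_\omega\le2pR_0g^{d-1}$. In particular $\|K\tE^{t+1}\|_\infty\le\rho_{t+1}$, so the process continues. After $\lceil\log^3n\rceil$ steps we have
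\[
\tE=\Phi(\delta^*)-\Phi(0)+\tY+\tE^*,\qquad\|\tE^*\|\le n^C2^{-\log^3n},
\]
where $\tY$ is a sum of $o(n^{d-1})$ rank-one tensors of norm at most one.

It remains to remove $\tE^*$. The matrix $\Phi'(\delta^*)-J$ has $O(n^d)$ columns, each of squared norm $O(n\rho^2)$. Hence $M=\Phi'(\delta^*)K$ satisfies $\|M-I\|^2\le Cn^{d-1/3}$ in the Frobenius norm, and Lemma~\ref{lem:repair} applies to it. Consider
\[
\Psi(\tZ,\tY_1,\dots,\tY_k)=\Phi(\delta^*+K\tZ)-\Phi(\delta^*)+\sum_i\tY_i\times_{j_i}U_i^\top .
\]
By the lemma, $\Psi'(0)$ has a right inverse $\Lambda$ of norm at most $e^{C\log^2n}$. Also, $\Psi'$ is $n^C$-Lipschitz on the unit ball. Thus $y\mapsto\tE^*+y-\Psi(\Lambda y)$ is a contraction of the ball of radius $2\|\tE^*\|$. Its fixed point gives a solution of $\Psi=\tE^*$ that is smaller than any fixed negative power of $n$.

Splitting $\tY_i$ into fibers along a mode other than $j_i$ writes $\tY_i\times_{j_i}U_i^\top$ as $un^{d-2}$ rank-one terms of norm at most one. Apart from the terms of $\Phi(0)$, we have now used $R_0g^{d-1}+o(n^{d-1})$ terms, each of norm at most $C$. For large $b_0$ this is the asserted number. Undoing the scaling gives the bound on the norms.
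\end{proof}

\section{Nonnegative Decompositions of Random CANDELINC Tensors}
\label{sec:candelinc}

We now turn to nonnegative tensors, using the terminology of \cite{ADMS}.

\begin{definition}
An \emph{nnTD} of $\tX$ is an identity $\tX=\tH\times_1W^{(1)}\cdots\times_dW^{(d)}$ with nonnegative core and factors. It is \emph{minimal} if the shape of $\tH$ is the nonnegative multirank of $\tX$, that is, the tuple of nonnegative ranks of its unfoldings. It \emph{preserves the rank} if $\rank_+(\tH)=\rank_+(\tX)$. If $\tX$ has a unique nnCPD, with loading matrices $A^{(j)}$, its \emph{canonical multirank} is given by $\kappa_j(\tX)=\rank_+(A^{(j)})$.
\end{definition}

Multiplying an nnCPD of $\tH$ by the factors shows that $\rank_+(\tH)\ge\rank_+(\tX)$. If equality holds and the nnCPD of $\tX$ is unique, then $A^{(j)}=W^{(j)}B^{(j)}$ for some $B^{(j)}\ge0$. So the $j$-th dimension of a rank preserving core is at least $\kappa_j(\tX)$.

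\begin{definition}\label{def:model}
Fix $d\ge3$, $1<\alpha<d-1$ and $\beta>0$. Let $R=\lceil r^\alpha\rceil$ and $\sigma=r^{-1/2-\beta}$. Let $P^{(j)}\in\REAL^{N\times r}$ and $Q^{(j)}\in\REAL^{r\times R}$ have standard normal entries, and let $\lambda_1,\dots,\lambda_R$ be uniform on $[1,2]$, all independent. The \emph{random CANDELINC tensor} is
\[
\tX=\sum_{l=1}^R\lambda_l\,a^{(1)}_l\otimes\dots\otimes a^{(d)}_l,\qquad A^{(j)}=\one\one^\top+\sigma P^{(j)}Q^{(j)},
\]
where $a_l^{(j)}$ is the $l$-th column of $A^{(j)}$.
\end{definition}

The entries of the loading matrices have mean one and standard deviation $r^{-\beta}$. The following theorem shows that this contrast governs what compression can achieve.

\begin{theorem}\label{thm:phases}
Let $\tX$ be as in Definition~\ref{def:model}, with $N\ge r^{4d}$ and $\log N=r^{o(1)}$. With high probability, $\tX$ has nonnegative rank $R$, a unique nnCPD and nonnegative multirank $(r+1,\dots,r+1)$, and the following hold.
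\begin{enumerate}[(a)]
\item If $\beta>1/2$, some minimal nnTD preserves the rank, and $\kappa_j(\tX)=r+1$ for all $j$.
\item If $\beta<1/2$, then $\kappa_j(\tX)=(1-o(1))R$ for all $j$.
\item If $\beta>(d-\alpha)/(2d)$, a minimal nnTD exists.
\item If $\beta<(d-\alpha)/(2d)$, every nnTD has a core dimension at least $cR/\log r$. In particular, no minimal nnTD exists.
\end{enumerate}
\end{theorem}

\begin{example}
Take $d=3$ and $R\approx r^{3/2}$, so that the thresholds are $1/4$ and $1/2$. For $\beta=1/3$ the tensor has a nonnegative core of side $r+1$, but a rank preserving core needs side $(1-o(1))r^{3/2}$. For $\beta=1/5$ each unfolding still has nonnegative rank $r+1$, but every nonnegative core has a side of length at least $cr^{3/2}/\log r$.
\end{example}

The next three subsections prove the theorem. We omit the mode when it is fixed, and write $p_x$ for the rows of $P$ and $q_l$ for the columns of $Q$. With high probability, all these vectors have norm $(1+o(1))\sqrt r$, and all entries of $A$ lie in $[1/2,2]$.

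\subsection{Construction of Minimal Cores}

\begin{proof}[Proof of the first assertion and of parts (a) and (c)]
The tensor $\tX$ is the image of $\sum_l\lambda_l\bigotimes_j(1,\sigma q_l^{(j)})$ under the injective matrices $[\,\one\mid P^{(j)}]$. The parameters $\lambda_l,q_l^{(j)}$ have a density and form a chart of the rank-one tensors. Since $R=o(r^{d-1})$, Theorem~\ref{thm:generic} shows that this smaller tensor almost surely has rank $R$ and a unique CPD.

In a shortest real decomposition, the products of the factors outside any one mode are linearly independent. The factors in that mode therefore span the minimal subspace. It follows that $\tX$ also has rank $R$ and a unique CPD, and that its unfoldings have rank $r+1$. This CPD is nonnegative, so it is the unique nnCPD.

Let $v_0,\dots,v_r\in\REAL^r$ be the vertices of a regular simplex with $\sum v_i=0$ and $\sum v_iv_i^\top=(r+1)I$, so that $\|v_i\|^2=r$. Put $\tau=r^{1/2-\beta}\log N$ and
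\[
W_{xi}=1+\frac{\ip{p_x}{v_i}}{\sqrt r\log N},\qquad
B_{il}=\frac{1+\tau g_{il}}{r+1},\qquad g_{il}=\frac{\ip{q_l}{v_i}}{\sqrt r}.
\]
Then $A=WB$, each $g_{il}$ is standard normal, and $W\ge0$ with high probability.

The first unfolding of $\tX$ is $W^{(1)}$ times a matrix with entries $\sum_l\lambda_lB^{(1)}_{il}\prod_{j\ge2}A^{(j)}_{x_jl}$. Condition on $\lambda$ and on the modes $j\ge2$. Each entry is then normal, with a mean of at least $c\sqrt R/\tau\ge r^{(\alpha-1)/2}$ standard deviations. As $\log N=r^{o(1)}$, all entries are positive with high probability. The other modes are the same, so the nonnegative multirank is $(r+1,\dots,r+1)$.

Using $W^{(j)}$ in all modes at once gives the core
\[
\tH_{i_1\dots i_d}=(r+1)^{-d}\sum_l\lambda_l\prod_j\big(1+\tau g^{(j)}_{i_jl}\big).
\]
If $\beta>1/2$, then $B^{(j)}\ge0$ with high probability. Hence $\tH\ge0$ and $\rank_+(\tH)\le R$, which proves (a).

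In general, the $R$ summands of an entry of $\tH$ are independent, with mean $3/2$ and $L^{2k}$ norm at most $C_k(1+\tau)^d$. By (T7), the entry is negative with probability at most $C_k\big((1+\tau)^{2d}/R\big)^k$. Under the hypothesis of (c), we have $(1+\tau)^{2d}/R\le r^{-c}$. A large $k$ and a union bound over the entries prove (c).
\end{proof}

\subsection{The Canonical Multirank}

The factors of a nonminimal nnTD need not lie in the minimal subspaces. The next lemma maps arbitrary nonnegative factors back to $\REAL^r$ and bounds their images.

\begin{lemma}\label{lem:decode}
In the setting of Theorem~\ref{thm:phases}, let $\beta<1/2$. With high probability, for every collection of at most $R$ probability vectors $w_i\in\REAL_+^N$ there is a linear map $\Lambda:\REAL^N\to\REAL^r$ such that
\[
\|\Lambda w_i\|\le\frac{C\sqrt{\log N}}{\sigma N}\quad\text{for all }i,\qquad
\|\Lambda a_l-q_l\|\le r^{-d}\quad\text{for all }l .
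\]
\end{lemma}

\begin{proof}
By (T6) and a union bound, we may assume that $\|\sum_{x\in S}p_x\|\le Cr\sqrt{\log N}$ for all sets $S$ of at most $r$ rows. We may also assume that $\|P^\top\one\|/N$ and the operator norm of $P^\top P/N-I$ are at most $C\sqrt{r/N}$.

Let $\Pi$ set to zero each coordinate at which some $w_i$ exceeds $1/r$. There are at most $rR$ such coordinates. Put $\Lambda=(\sigma N)^{-1}P^\top\Pi$. Each $\Pi w_i$ is a convex combination of vectors $\one_S/r$ with $|S|\le r$, which gives the first bound. Since $a_l=\one+\sigma Pq_l$ has entries in $[1/2,2]$ and $\sigma^{-1}\le r$, we also have
\[
\|\Lambda a_l-q_l\|\le Cr\sqrt{r/N}+Cr^{5/2}R/N\le r^{-d}.\qedhere
\]
\end{proof}

We can now compare the randomness in $Q$ with the number of sparse convex combinations. This type of argument goes back to Gluskin's work on random polytopes \cite{Gl}.

\begin{proof}[Proof of Theorem~\ref{thm:phases}(b)]
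Clearly $\kappa_j(\tX)\le R$. Fix $\eps>0$ and put $m=\lfloor(1-\eps)R\rfloor$. Suppose that $A=WB$ with $W,B\ge0$ and inner dimension $m$. We may take the columns $w_i$ of $W$ to be probability vectors. The column sums of $B$ are then at most $2N$.

By Lemma~\ref{lem:decode}, every $q_l$ lies within $r^{-d}$ of the convex hull of $0$ and the vectors $y_i=2N\Lambda w_i$. These have norm at most $r^{1/2+\beta+o(1)}$. Take $s=\lfloor r/\log^2r\rfloor$. By (T1), $q_l$ lies within $r^{\beta+o(1)}=o(\sqrt r)$ of an average of $s$ of these $m+1$ vectors. Thus $Q$ lies within $o(\sqrt{rR})$ of a subspace
\[
\{YS:\ Y\in\REAL^{r\times m}\},
\]
where the averaging matrix $S$ belongs to a fixed list of length $(m+1)^{sR}=e^{o(rR)}$.

Each of these subspaces has codimension at least $\eps rR$. The squared distance from $Q$ to any one of them is a chi-squared variable, and it is below $\eps rR/2$ with probability at most $e^{-\eps rR/16}$. A union bound shows that $\rank_+(A)>m$ with high probability.
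\end{proof}

\subsection{Nonexistence of Small Cores}

For part (d) the core may have any rank, so uniqueness of the nnCPD cannot be used. We construct a linear functional that separates the tensor from all small cores with given factors.

\begin{proof}[Proof of Theorem~\ref{thm:phases}(d)]
Condition on $\lambda$. For $Q=(Q^{(1)},\dots,Q^{(d)})$ put $\tT(Q)=\sum_l\lambda_l\bigotimes_jq_l^{(j)}$. With high probability,
\begin{equation}\label{eq:T}
\|\tT(Q)\|^2\ge\tfrac12Rr^d,\qquad
\sup_{\|x_j\|\le1}\big|\ip{\tT(Q)}{x_1\otimes\dots\otimes x_d}\big|\le Cr^{d/2}.
\end{equation}
For the first bound, the diagonal terms of $\|\tT(Q)\|^2$ give at least $(1-o(1))Rr^d$. The sum of the other terms has mean zero and variance $O(R^2r^d)$.

For the second bound, condition on the modes $j\ge2$. The inner product is normal. By H\"older's inequality and (T6), its variance is at most
\[
4\prod_{j\ge2}\big\|Q^{(j)\top}\big\|_{2\to2d-2}^2\le Cr^{d-1},
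\]
since $R\le r^{d-1}$. A union bound over a net of size $C^r$ gives the claim.

Let $m=\lfloor cR/\log r\rfloor$. Call a choice of $m$ vectors from the unit ball of $\REAL^r$ in each mode a \emph{dictionary}. Its \emph{products} are the $m^d$ rank-one tensors formed from these vectors. There is an $r^{-10d}$-net of the dictionaries with at most $e^{Cmr\log r}$ members.

Fix small constants $\zeta,\eta>0$. For a dictionary in the net, call $Q'$ \emph{good} if its columns have norm at most $2\sqrt r$, and $|\ip{\tT(Q')}{\tY}|\le r^\zeta\sqrt R$ for every product $\tY$. By (T7), the good set has Gaussian measure at least $1/2$. By (T6), $Q$ lies within $\eta\sqrt{rR}$ of it, except with probability $e^{-\eta^2rR/2}$. If $c$ is small in terms of $\eta$, this holds simultaneously for all members of the net, with high probability.

Now suppose that $\tX$ has an nnTD with all core dimensions at most $m$. Take the columns of its factors to be probability vectors. The entries of the core then have the same sum as those of $\tX$, which is at most $CRN^d$. Apply the maps of Lemma~\ref{lem:decode} in all modes. This gives a tensor $\widetilde\tT$ with $\|\widetilde\tT-\tT(Q)\|=o(r^{d/2})$. It is a nonnegative combination of the products of one dictionary, with total weight at most
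\[
CR\big(\sqrt{\log N}/\sigma\big)^d=R\,r^{d/2+d\beta+o(1)}.
\]
Choose a nearest dictionary in the net, and a good $Q'$ for it with $\|Q-Q'\|\le\eta\sqrt{rR}$. Since $\|\tT(Q')\|\le CRr^{d/2}$, passing to the net changes the inner product with each product by at most one. Therefore
\begin{equation}\label{eq:upper}
\ip{\widetilde\tT}{\tT(Q')}\le R\,r^{d/2+d\beta+\alpha/2+\zeta+o(1)}.
\end{equation}

On the other hand, we may change the factors from $Q$ to $Q'$ one at a time and use \eqref{eq:T}. This gives
\[
\big|\ip{\tT(Q)}{\tT(Q)-\tT(Q')}\big|\le Cr^{d-1/2}\sum_{l,j}\big\|q_l^{(j)}-q_l'^{(j)}\big\|\le C\eta Rr^d .
\]
For small $\eta$ it follows that $\ip{\widetilde\tT}{\tT(Q')}\ge Rr^d/4$. By hypothesis $d\beta+\alpha/2<d/2$, so this contradicts \eqref{eq:upper} when $\zeta$ is small.
\end{proof}

\section{Nonnegative Rank Preservation for Random Tucker Tensors}
\label{sec:tucker}

Theorem~\ref{thm:phases} says when the rank is lost, but not how large the rank of the core becomes. We now answer this question for tensors that are generated by a minimal nnTD.

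\begin{definition}
The \emph{random Tucker tensor} is $\tX=\tG\times_1F^{(1)}\cdots\times_dF^{(d)}$, where $\tG\in\REAL_+^{r\times\dots\times r}$ and $F^{(j)}\in\REAL_+^{N\times r}$ have independent exponential entries of mean one.
\end{definition}

After normalization, the core and each column of each factor are uniformly distributed on their probability simplices. For $N\ge r$, the real and nonnegative multiranks are almost surely $(r,\dots,r)$. The next term follows the restricted nonnegative rank of Gillis and Glineur \cite{GG}.

\begin{definition}
An nnTD of $\tX$ is \emph{restricted} if the columns of its factors lie in the minimal subspaces of $\tX$.
\end{definition}

Every minimal nnTD of the random Tucker tensor is restricted, because the $r$ columns of each factor must span a minimal subspace of dimension $r$.

\begin{theorem}\label{thm:factor}
For every $d\ge3$ and $\eps>0$ there are $C_0,\gamma>0$ with the following property. If $N\ge r^{C_0}$ and $\log N=r^{o(1)}$, then with high probability the random Tucker tensor satisfies:
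\begin{enumerate}[(a)]
\item $r^{d-1}/d\le\rank_+(\tX)\le(1/d+\eps)r^{d-1}$.
\item Every restricted nnTD with all core dimensions at most $\gamma r^{d-1}$ has a core of nonnegative rank at least $(1-\eps)r^{d-1}$. In particular, this holds for every minimal nnTD.
\end{enumerate}
\end{theorem}

A minimal core is the sum of its $r^{d-1}$ fibers, so the rank bound in (b) is asymptotically exact. Throughout this section we write $D=r^d$.

\subsection{The Nonnegative Rank of the Tensor}

A random factor maps many vectors with negative entries to nonnegative vectors. This lets us turn a real decomposition of $\tG$ with small terms into a nonnegative decomposition of $\tX$.

\begin{proof}[Proof of Theorem~\ref{thm:factor}(a)]
Counting parameters gives $\rank_+(\tX)\ge\rank(\tG)\ge r^{d-1}/d$ almost surely.

For the upper bound, put $L=\log^2N$ and $\nu(v)=\frac2r\big(|\ip{\one}{v}|+L\|v\|\big)$ for $v\in\REAL^r$. With high probability every row $f$ of every factor has sum at least $r/2$. For a fixed $v$, Bernstein's inequality gives $|\ip{f-\one}{v}|\le L\|v\|$, except with probability $2e^{-cL}$. Hence, for any $r^C$ vectors $v$ that depend only on $\tG$, with high probability
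\begin{equation}\label{eq:admissible}
F^{(j)}\big(\nu(v)\one\pm v\big)\ge0\quad\text{for all }j.
\end{equation}
It thus suffices to write $\tG$ as a short nonnegative combination of products of vectors $\nu(v)\one\pm v$.

Let $\Pi=I-\one\one^\top/r$, and let $\tE$ be obtained by applying $\Pi$ to $\tG-\one^{\otimes d}$ in every mode. Telescoping gives $\tG=\one^{\otimes d}+\tE+\sum_j\tG_j$, where $\tG_j$ is constant along mode $j$ and $\EE\|\tG_j\|^2\le D/r$. With high probability $\|\tG\|_\infty\le C\log r$. Apply Theorem~\ref{thm:stable} to $\tG-\one^{\otimes d}$ with $\eps/2$, and project the terms. We obtain
\[
\tE=\sum_l\mu_l\bigotimes_ju_{l,j},\qquad\mu_l\ge0,\qquad\sum_l\mu_l^2\le r^{d+1/2},
\]
with at most $(1/d+\eps/2)r^{d-1}$ terms and unit vectors $u_{l,j}\perp\one$. Each of these vectors has $\nu(u_{l,j})=\eta:=2L/r$.

Independently for each $l$, choose uniformly random signs $s_{l,1},\dots,s_{l,d}$ with product one. Then
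\[
\tY:=\sum_l\mu_l\bigotimes_j(\eta\one+s_{l,j}u_{l,j})=\tE+\eta^d\sum_l\mu_l\,\one^{\otimes d}+\sum_{\emptyset\ne S\subsetneq\{1,\dots,d\}}\tZ_S ,
\]
where $\tZ_S$ is constant along the modes outside $S$. By Cauchy--Schwarz, $\eta^d\sum\mu_l\le CL^dr^{-1/4}=o(1)$. Also $\EE\|\tZ_S\|^2=(\eta^2r)^{d-|S|}\sum\mu_l^2\le4L^2r^{-1/2}D$. For a suitable choice of signs we therefore have
\[
\tG=\tY+(1-o(1))\one^{\otimes d}+\sum\tZ .
\]
The last sum has at most $2^d+d$ terms, each constant along some mode and of norm at most $r^{-1/5}\sqrt D$.

Each such $\tZ$ is a sum of $r^{d-2}$ products $\bigotimes_jv_j$, in which one factor is $\one$, one is a fiber $z$ of $\tZ$, and the others are coordinate vectors. These fibers satisfy $\sum\|z\|^2=\|\tZ\|^2/r$, so $\sum\|z\|\le r^{d-3/2-1/5}$. Since $\nu(\one)\le3$, $\nu(z)\le3\|z\|/\sqrt r$ and $\nu(e_i)\le4L/r$, the numbers $\prod_j\nu(v_j)$ add up to $o(1)$. Finally,
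\[
\bigotimes_jv_j+\Big(\prod_j\nu(v_j)\Big)\one^{\otimes d}=2^{1-d}\sum_{s_1\cdots s_d=1}\bigotimes_j\big(\nu(v_j)\one+s_jv_j\big).
\]
So all the tensors $\tZ$ are absorbed by $O(r^{d-2})$ terms of the required form, and a positive multiple of $\one^{\otimes d}$ remains as one more term. By \eqref{eq:admissible}, applying the factors gives the desired nonnegative decomposition of $\tX$.
\end{proof}

\subsection{Cones Inside the Minimal Subspaces}

The columns of a restricted factor have the form $Ft\ge0$. We show that every such $t$, once normalized, is close to the standard simplex.

\begin{lemma}\label{lem:cone}
Fix $0<\xi<1/2$. Let $F\in\REAL_+^{N\times r}$ have independent exponential entries of mean one, with $N\ge r^4$. With high probability, every $t\ne0$ with $Ft\ge0$ has $\ip{\one}{t}>0$. If it is scaled so that $\ip{\one}{t}=1-\xi$, then
\[
t=a+z,\qquad a\ge0,\quad\|a\|_1\le1,\quad\|z\|\le\delta:=2/\sqrt{\xi\log N}.
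\]
\end{lemma}

\begin{proof}
By (T3), we may assume that $\Pr(\ip ft<0)\le N^{-1/2}$ for every such $t$, where $f$ is a fresh row. Let
\[
Y=\{y\in\REAL^r:\ y_i\le1-\xi\text{ for all }i,\ \ \|y\|\le1/\delta\}.
\]
For $y\in Y$, consider independent exponential variables with means $1-y_i$. Their relative entropy with respect to the law of $f$ is
\[
\sum_i\big(-y_i-\log(1-y_i)\big)\le\frac{\|y\|^2}{2\xi}\le\frac{\log N}8 .
\]
If $\ip{\one-y}{t}<0$, then by (T4) the event $\ip ft<0$ has probability at least $1/e$ under the new law. The relative entropy would then be at least $(\log N)/(2e)-\log2$, a contradiction.

Hence $\ip yt\le\ip{\one}{t}$ on $Y$. Since $0$ is interior to $Y$, the sum $\ip{\one}{t}$ is positive, and $t/\ip{\one}{t}$ lies in the polar of $Y$. This polar is the convex hull of $\{a\ge0:\|a\|_1\le1/(1-\xi)\}$ and the ball of radius $\delta$.
\end{proof}

\subsection{The Nonnegative Rank of the Cores}

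We need two ways of saying that $\tG$ has no short description. Say that a set $\Sigma\subset\REAL^D$ has \emph{complexity} $\pi\in(0,1)$ if it is covered by at most $e^{\pi D}$ images of polynomial maps $\REAL^{\lfloor\pi D\rfloor}\to\REAL^D$ of degree at most $d+1$.

\begin{lemma}\label{lem:entropy}
Let $\tG\in\REAL^D$ have independent exponential entries of mean one, and let $\Sigma$ be deterministic.
\begin{enumerate}[(i)]
\item For $0<\eps\le1/2$ there is $\theta>0$ such that, if $\Sigma$ has complexity $1-\eps$, then with high probability $\|\tG-\tV\|_1>\theta D$ for all $\tV\in\Sigma$.
\item For $0<\theta<1$ and all sufficiently small $\pi>0$ the following holds. If $\Sigma$ has complexity $\pi$, then with high probability all $\tV\in\Sigma$ and $\tY\ge0$ with $\|\tG-\tV-\tY\|_1\le\pi D$ satisfy $\|\tY\|_1>(1-\theta)D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\zeta<1\le M$, let $[\tV]$ be obtained by clipping each entry of $\tV$ to $[0,M]$ and rounding down to a multiple of $\zeta$. It is determined by the signs of the differences $\tV_x-k\zeta$, $0\le k\le M/\zeta$. By (T2), on a set of complexity $\pi$ it takes at most
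\begin{equation}\label{eq:count}
\big(CM/(\zeta\pi)\big)^{\pi D}
\end{equation}
values, where $C$ depends only on $d$.

For (i), choose $M$ with $e^{-M}<\eps/4$ and put $\theta=\eps\zeta/4$. With high probability at most $\eps D/4$ entries of $\tG$ exceed $M$. If also $\|\tG-\tV\|_1\le\theta D$, then $\tG$ is within $2\zeta$ of $[\tV]$ in at least $(1-\eps/2)D$ entries. For a fixed value of $[\tV]$ this has probability at most $2^D(4\zeta)^{(1-\eps/2)D}$. By \eqref{eq:count}, the total probability is at most $(CM\zeta^{\eps/2})^D$, which tends to zero for small $\zeta$.

For (ii), choose $M$ with $e^{-M}<\theta/8$, put $\zeta=\theta/8$, and let $\pi\le\theta/8$. With high probability $\sum_x\min(\tG_x,M)\ge(1-\theta/8)D$. Suppose that $\tV$ and $\tY$ violate the claim. Put $y=[\tV]$ and $e=|\tG-\tV-\tY|$. Entrywise we have
\[
y\le\tG+e,\qquad\min(\tG,M)\le y+\zeta+\tY+e .
\]
Consequently $\sum_x(y_x-\tG_x)_+\le\pi D$ and $\sum_xy_x\ge\theta D/2$.

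For a fixed $y$ with the second property, $\EE(y_x-\tG_x)_+=\psi(y_x)$, where $\psi(y)=y-1+e^{-y}$ is convex and increasing. The sum of these expectations is thus at least $\psi(\theta/2)D$. If $\pi\le\psi(\theta/2)/2$, Hoeffding's inequality bounds the probability of the first property by $e^{-cD}$, with $c$ depending only on $\theta$. For small $\pi$, this outweighs \eqref{eq:count}.
\end{proof}

Part (ii) will force most of the weight in a decomposition of the core onto terms that resemble fibers. Such a term has only about $r$ parameters, compared with $dr$ for a general rank-one tensor. This accounts for the factor $d$.

\begin{proof}[Proof of Theorem~\ref{thm:factor}(b)]
We may assume $\eps\le1/2$. Let $\theta_0<1$ be given by Lemma~\ref{lem:entropy}(i) for $\eps/2$, and put $\theta=\theta_0/(5d)$ and $\xi=\theta/(4d)$. Choose $\pi\le\min(\theta,\eps/2)$ as in Lemma~\ref{lem:entropy}(ii). We will then choose $\gamma$ small and, last, $C_0$ large.

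Suppose that a restricted nnTD has core dimensions at most $m=\lfloor\gamma r^{d-1}\rfloor$, and that its core $\tH$ has nonnegative rank at most $R=\lfloor(1-\eps)r^{d-1}\rfloor$. Its factors have the form $F^{(j)}T^{(j)}$. Since the $F^{(j)}$ are injective, $\tG=\tH\times_1T^{(1)}\cdots\times_dT^{(d)}$. Discard zero columns of $T^{(j)}$, scale the others as in Lemma~\ref{lem:cone}, and write $\tH$ as a weighted sum of $R$ products of probability vectors. This gives
\begin{equation}\label{eq:expand}
\tG=\sum_{l=1}^R\lambda_l\bigotimes_j(a_{l,j}+z_{l,j}),\qquad
\sum_l\lambda_l=(1-\xi)^{-d}\|\tG\|_1\le(1+\theta)D .
\end{equation}
Here $\lambda_l\ge0$, $a_{l,j}\ge0$ and $\|a_{l,j}\|_1\le1$. Each $z_{l,j}$ is a convex combination of the columns of an $r\times m$ matrix $Z^{(j)}$, whose columns have norm at most $\delta$.

Split $a_{l,j}=h_{l,j}+u_{l,j}$, where $h_{l,j}$ keeps the entries larger than $1/(\gamma r)$. Then $h_{l,j}$ has at most $\gamma r$ nonzero entries, and $\|u_{l,j}\|\le(\gamma r)^{-1/2}$. By (T1), we can split $z_{l,j}=z'_{l,j}+z''_{l,j}$, where $z'_{l,j}$ is an average of $s=\lfloor\gamma r/(d\log r)\rfloor$ columns of $Z^{(j)}$ and $\|z''_{l,j}\|\le\delta/\sqrt s$. In the expansion of \eqref{eq:expand} we single out
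\[
\tV_0=\sum_l\lambda_l\bigotimes_j(h_{l,j}+z'_{l,j}),\qquad
\tY=\sum_l\lambda_l\sum_jh_{l,1}\otimes\dots\otimes u_{l,j}\otimes\dots\otimes h_{l,d}\ \ge0 .
\]
Every other product contains a factor $z''$, or two factors $u$, or both a factor $u$ and a factor $z'$. All factors have norm at most one. The weighted norms of these products therefore add up to at most
\[
CD\Big(\delta\sqrt{\frac{\log r}{\gamma r}}+\frac1{\gamma r}\Big),
\]
where $C$ depends only on $d$. Approximate their sum by a tensor $\tV_1$ of rank at most $\lceil\gamma r^{d-1}\rceil$, using (T1), and put $\tV=\tV_0+\tV_1$. Then
\begin{equation}\label{eq:approx}
\|\tG-\tV-\tY\|_1\le\sqrt D\,\|\tG-\tV-\tY\|\le\Big(\frac{C\delta\sqrt{\log r}}{\gamma}+o(1)\Big)D\le\pi D .
\end{equation}
The last inequality holds for large $C_0$, since $\delta\sqrt{\log r}\le2/\sqrt{\xi C_0}$.

There are at most $\exp\big(2d\gamma\log(e/\gamma)D\big)$ choices for the supports of the $h_{l,j}$ and for the indices defining the $z'_{l,j}$. Once these are fixed, $\tV$ is a polynomial of degree at most $d+1$ in the weights, the entries of the $h_{l,j}$ and $Z^{(j)}$, and the factors of $\tV_1$. These are at most $4d\gamma D$ variables. For small $\gamma$, the tensor $\tV$ therefore lies in a deterministic set of complexity $\pi$. By \eqref{eq:approx} and Lemma~\ref{lem:entropy}(ii),
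\[
\|\tY\|_1>(1-\theta)D .
\]

Fix $l$ and put $t_j=\|u_{l,j}\|_1$, so that $\|h_{l,j}\|_1\le1-t_j$. Consider $d$ independent events with probabilities $t_j$, and let $\omega_l$ be the probability that exactly one occurs. The $j$-th product in the definition of $\tY$ has $\ell_1$ norm at most $t_j\prod_{i\ne j}(1-t_i)$. Hence $\|\tY\|_1\le\sum_l\lambda_l\omega_l$, and \eqref{eq:expand} gives
\[
\sum_l\lambda_l(1-\omega_l)\le2\theta D .
\]
Let $j(l)$ maximize $t_j$, and let $q$ be the probability that some event other than the $j(l)$-th occurs. The products with $j\ne j(l)$ have total $\ell_1$ norm at most $q$. If $t_{j(l)}\ge1/(2d)$, then $1-\omega_l\ge q/(2d)$. Otherwise $1-\omega_l\ge\prod_j(1-t_j)\ge1/2$. In both cases $q\le2d(1-\omega_l)$.

Let $\tY'$ keep only the product with $j=j(l)$ for each $l$. We have shown that $\|\tY-\tY'\|_1\le4d\theta D$, and so
\[
\|\tG-\tV-\tY'\|_1\le\theta_0D .
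\]
Beyond the data of $\tV$, the tensor $\tY'$ needs only the modes $j(l)$ and the $rR\le(1-\eps)D$ entries of the vectors $u_{l,j(l)}$. Thus $\tV+\tY'$ lies in a deterministic set of complexity $1-\eps/2$. This contradicts Lemma~\ref{lem:entropy}(i).
\end{proof}

The decomposition built in part (a) is itself a restricted nnTD, with a superdiagonal core of side about $r^{d-1}/d$. The range of core dimensions in part (b) is therefore optimal up to a constant factor.

Two cases are left open. Theorem~\ref{thm:factor} does not cover nonminimal cores whose factors leave the minimal subspaces. Theorem~\ref{thm:phases} covers all nnTDs, but does not describe either transition at its critical value of $\beta$.

\appendix

\section{Notation and Operations}

The product $\tX\times_jA$ applies the matrix $A$ to every mode-$j$ fiber of $\tX$. The $j$-th unfolding has these fibers as its columns, and its column space is the $j$-th minimal subspace. The nonnegative rank $\rank_+$ is the least number of nonnegative rank-one terms with the given sum, and an nnCPD is a decomposition of this length.

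We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms, and $\one$ for the all-ones vector. Positive constants $C$ and $c$ may change from line to line. They depend only on $d$ and on the parameters that have been fixed. ``With high probability'' means with probability tending to one as $r\to\infty$.

\section{Standard Tools}

\begin{enumerate}[(T1)]
\item \emph{Maurey's lemma} \cite{Pi}. A convex combination of vectors of norm at most $\rho$ lies within $\rho/\sqrt s$ of an average of $s$ of them, with repetitions allowed. Hence a sum of rank-one tensors whose norms add up to $S$ lies within $S/\sqrt s$ of a tensor of rank at most $s$.

\item \emph{Sign patterns} \cite{Wa,PR}. A list of $k\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables has at most $(C\Delta k/p)^p$ sign patterns in $\{-,0,+\}^k$.

\item \emph{Random nets} \cite{BEHW}. A sample of $N\ge r$ independent points in $\REAL^r$ meets every open halfspace through the origin of probability greater than $\epsilon\ge8/N$, except with probability at most $2(2eN/r)^r2^{-\epsilon N/2}$.

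\item \emph{Gr\"unbaum's inequality} \cite{LV}. A real random variable with a log-concave density is at most its mean with probability at least $1/e$. This applies to nonzero linear combinations of independent exponential variables.

\item \emph{Strong subadditivity} \cite{LR}. A state is a positive semidefinite operator of trace one on a tensor product. Let $H(I)$ be the von Neumann entropy of its partial trace onto the set of modes $I$. For $j\notin I$, the conditional entropy $H(I\cup\{j\})-H(I)$ does not increase as $I$ grows. By telescoping, the entropies of the single modes, each conditioned on all the others, add up to at most the total entropy.

\item \emph{Gaussian estimates} \cite{LT,Ve}. A standard normal vector lies within distance $t$ of a set of measure at least $1/2$, except with probability $e^{-t^2/2}$. For a standard normal $n\times r$ matrix $P$ with $n\ge r$, and fixed $p\ge2$, with high probability $\|P\|_{2\to p}\le C(\sqrt r+n^{1/p})$ and $\|P^\top P/n-I\|_{2\to2}\le C\sqrt{r/n}$.

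\item \emph{The Marcinkiewicz--Zygmund inequality.} If $Z_1,\dots,Z_R$ are independent and centered, with $L^{2k}$ norms at most $M$, then $\EE(\sum_lZ_l)^{2k}\le C_k(M^2R)^k$.
\end{enumerate}

\end{document}
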